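# Targeted Projection with Nearly Bayes-Optimal Prediction for Arbitrarily Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening and projection are used in place of exact Bayesian computation when predictors are numerous and strongly dependent. We show that the accuracy lost by this substitution can be made small on every design matrix. The benchmark is the prediction risk of the exact posterior mean for the given design and prior, whether the signal is sparse or dense. For the horseshoe and related shrinkage priors, a polynomial-time targeted projection attains this risk up to a factor $O(\log^2p)$. A second version learns its inclusion probabilities from the data and is not told the prior. It attains the Bayes risk of every Gaussian scale mixture prior simultaneously, up to a factor $p^{o(1)}$, in $n^2p^{1+o(1)}$ operations. Both results allow an additive term for the cost of one parameter and assume polynomially bounded prior scales. Neither places any condition on the correlations. For Gaussian predictors with unknown covariance, the guarantees hold out of sample.

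**Some key words:** Bayes risk; Collinearity; Horseshoe; Randomized screening; Shrinkage prior.

**Short title:** Nearly Bayes-Optimal Projection

## 1 Introduction

Consider predicting a response from $p\gg n$ predictors that are too highly correlated for the relevant ones to be identified. Good prediction remains possible in this setting. The difficulty is to compute it.

Fast rates for the lasso rely on restricted eigenvalue conditions (Bickel et al., 2009), which collinearity violates. Without such conditions, finding a good sparse fit is hard in the worst case (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). There are positive results for structured covariances (Kelner et al., 2023). For arbitrary designs, Zhang (2013) gives an efficient estimator that is minimax over an $\ell_1$ ball up to a logarithmic factor. Chandrasekaran et al. (2025) treat arbitrary designs with $k$-sparse signals on uniformly random supports, and obtain error of order $k^2/\sqrt n$ up to logarithms.

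On the Bayesian side, the usual priors are Gaussian scale mixtures. They include the spike and slab with a Gaussian slab, the horseshoe (Carvalho et al., 2010), the generalized double Pareto (Armagan et al., 2013) and the Dirichlet–Laplace (Bhattacharya et al., 2015). The posterior mean has the smallest average prediction error on every design, and it benefits from collinearity. Polynomial-time guarantees for computing it, such as that of Yang et al. (2016), impose conditions on the design.

A cheaper route is to reduce dimension by marginal screening (Fan and Lv, 2008) or by random projection (Guhaniyogi and Dunson, 2015). The targeted random projection (TARP) of Mukhopadhyay and Dunson (2020) combines the two. It retains predictors at random, with probabilities determined by their marginal utilities, and fits a conjugate model to a projection of those retained. Its theory involves assumptions on the realized utilities, and does not compare it with the posterior it replaces.

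We make that comparison for a method of the same form with different inclusion probabilities. Theorem 1 loses a factor $O(\log^2p)$ against the exact horseshoe posterior mean. Theorem 2 loses a factor $p^{o(1)}$ against all Gaussian scale mixtures at once, and even against an oracle that knows every prior variance. We know of no published polynomial-time guarantee of either kind for arbitrary designs. The benchmark can be far smaller than any rate expressed through sparsity or an $\ell_1$ norm, because it gives full credit for correlation among the active predictors.

Several ingredients come from earlier work. Fitting one prior variance per predictor is the idea of Tipping (2001), and splitting a signal into ridge and sparse parts is that of Chernozhukov et al. (2017). We use ridge leverage sampling (Alaoui and Mahoney, 2015), the greedy bound of Barron et al. (2008), and a determinantal identity (Dereziński et al., 2020). Our learned weights combine a regularized form of the scaling of Forster (2002) with the reweighting of Clarkson (1995). Adding noise to limit adaptivity follows Dwork et al. (2015) and Tian and Taylor (2018).

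## 2 The Proposed Method

Let
$$y=f+\xi,\qquad f=X\beta,\qquad \xi\sim N(0,\sigma^2I_n),$$
where $X$ has nonzero columns $x_1,\dots,x_p$, $16\le n\le p$, and $\sigma$ is known. We rescale so that $\sigma=1$ and $\|x_j\|=1$. Write $\kappa=40\log p$, and let $P_T$ be the orthogonal projector onto the span of $\{x_j:j\in T\}$.

*Priors.* The pair $(\lambda,\beta)$ is independent of $\xi$, and
$$\beta\mid\lambda\sim N\{0,\operatorname{diag}(\lambda_1^2,\dots,\lambda_p^2)\},\qquad \lambda\sim\Pi. \tag{1}$$
Here $\Pi$ is any law on $[0,\infty)^p$. Its coordinates may be dependent, and it may be tailored to $X$. The rescaling multiplies the original $\lambda_j$ by $\|x_j\|/\sigma$.

*Working variances.* For $v\in[0,\infty)^p$, define
$$C_v=I+\sum_jv_jx_jx_j',\qquad \langle u,z\rangle_v=u'C_v^{-1}z,\qquad w_j(v)=\|x_j\|_v,$$
$$h_j(v)=v_jw_j(v)^2,\qquad d(v)=\sum_jh_j(v)=\operatorname{tr}(I-C_v^{-1}).$$
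Thus $h_j$ is a ridge leverage score and $d$ is the effective number of parameters. Increasing $v$ decreases $\|\cdot\|_v$ and increases $d$. Also $w_j^2\le1/(1+v_j)$, so $h_j<1$, and $d(4v)\le4d(v)$.

### 2.1 Choice of projection matrix

Given $v$ and an integer $N$, predictors are retained in two ways.

**Randomized screening.** Include each $j$ independently with probability $\pi_j=\min\{1,\kappa h_j(v)\}$. Call the resulting set $S(v)$.

**Forward screening of a vector $z$.** Start from $\hat z=0$ and repeat the following $N$ times. Add a predictor that maximizes the marginal utility $|\langle x_j,z-\hat z\rangle_v|/w_j(v)$. Then replace $\hat z$ by the $\langle\cdot,\cdot\rangle_v$-projection of $z$ onto the predictors added so far.

Let $T(v,N)$ be the union of $S(v)$ and the set obtained by forward screening of $y$. The design is projected onto the nonzero principal components of these columns.

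### 2.2 Posterior and predictive distribution

Let $\mathcal V$ be a list of at most $p$ vectors $v$, and let $\mathcal N=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. The candidate sets are the $T(v,N)$ with $v\in\mathcal V$ and $N\in\mathcal N$, together with one basis of the column space of $X$ chosen among its columns. Select a candidate $\hat T$ minimizing
$$\|y-P_Ty\|^2+3\kappa|T|. \tag{2}$$
Under a flat prior on the compressed coefficients, the posterior of $f$ is $N(\hat f,P_{\hat T})$ with $\hat f=P_{\hat T}y$. To predict new responses, use any $\hat\beta$ supported on $\hat T$ with $X\hat\beta=\hat f$.

### 2.3 Choices of working variances

Fix a constant $c_0\ge1$, and put $B=p^{c_0}$.

**Choice I: computed from the prior.** Suppose $\lambda_j=\eta\nu_j$, where the local scales $\nu_j$ have known laws. Let $\mathcal G$ be a grid for the global scale $\eta$. For each $\bar\eta\in\mathcal G$, put
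$$\bar\lambda_j=\min(\bar\eta\nu_j,B),\qquad \mu_j(v)=E\min\{\bar\lambda_j^2,\,w_j(v)^{-2}\}.$$
Start from $v=0$. While some $j$ has $v_j<2\mu_j(v)$, set $v_j=4\mu_j(v)$. Since $\mu_j$ is increasing in $v$, the final vector satisfies
$$2\mu_j(v)\le v_j\le4\mu_j(v)\quad\text{for all }j. \tag{3}$$
These vectors, one for each $\bar\eta$, form $\mathcal V$.

**Choice II: learned from the data.** With $\ell=\log p$, set
$$L=\exp\{\ell^{2/3}(\log\ell)^{1/3}\},\qquad a=\exp\{\ell^{1/3}(\log\ell)^{2/3}\},$$
$$R=\lceil\log(pB)/\log a\rceil,\qquad \tau_t=(LR)^{1/2}a^{R-t}\quad(0\le t\le R).$$
Call $j$ *saturated* if $v_j\ge(pB)^2$.

For each $N\in\mathcal N$, start from $q_j=v_j=1/p$ and $\hat f_0=0$, and perform these steps for $t=1,\dots,R$.

1. *Balance.* Set $v_j=(pB)^2$ for every unsaturated $j$ with $q_j\ge1$. Let $D$ be the set of unsaturated $j$ with $h_j(v)\le q_j/2$. While $\sum_{j\in D}q_j>(LR)^{-1}\sum_jq_j$, double $v_j$ for all $j\in D$ and recompute $D$. Call the result $v^{(t)}$, and write $C_t$, $\langle\cdot,\cdot\rangle_t$ and $w_{j,t}$ accordingly.
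2. *Blur.* Put $z_t=y+\tau_tC_t^{1/2}g_t$, with a fresh $g_t\sim N(0,I)$.
3. *Target.* Flag each unsaturated $j$ for which
$$|\langle x_j,z_t-\hat f_{t-1}\rangle_t|/w_{j,t}\ge2\sqrt\kappa\,\tau_t .$$
Multiply $q_j$ by $L$ for each flagged $j$.
4. *Refit.* Let $\hat f_t$ be the fit after $N$ steps of forward screening of $z_t$, using $v^{(t)}$.

The vectors $v^{(R)}$, one for each $N$, form $\mathcal V$. The response enters these steps only through the blurred copies $z_t$.

Each $q_j$ acts as a leverage budget: $h_j(v)\le q_j$ at all times. This holds initially. Doubling at most doubles the leverages in $D$ and does not increase the others. Saturating a predictor with $q_j\ge1$ preserves the bound because $h_j<1$.

### 2.4 Computational complexity

We count arithmetic operations and random draws. All the $w_j(v)$ can be computed in $O(n^2p)$ operations, as can one run of forward screening.

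In Choice I, each update at least doubles $v_j$, and $\mu_j(0)\le\mu_j(v)\le B^2\mu_j(0)$. Each coordinate is therefore updated $O(\log p)$ times. The cost is polynomial, given the one-dimensional integrals $\mu_j$.

In Choice II, each doubling pass increases the $q$-weighted mean of $\log_2v_j$ by at least $1/(LR)$. That mean stays in an interval of length $O(\log p)$, so a round has $O(LR\log p)$ passes. The whole procedure costs $n^2p^{1+o(1)}$.

## 3 Theory on Predictive Accuracy

We bound the loss
$$\mathcal L=\|\hat f-f\|^2+\kappa|\hat T|.$$
It controls the error of the point estimate, the number of retained predictors, and the mean squared error of a draw from the posterior of Section 2.2.

The benchmark is the Bayes risk $\mathcal R=E\|E(f\mid y)-f\|^2$, the smallest risk of any estimator. Given $\lambda$ and $y$, the covariance of $f$ is $I-C_{\lambda^2}^{-1}$, where $\lambda^2=(\lambda_j^2)_j$. Revealing $\lambda$ can only lower the risk, so
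$$E\,d(\lambda^2)\le\mathcal R. \tag{4}$$

### 3.1 The case with fixed predictors

**Assumption (A1).** $P(\max_j\lambda_j>B)\le1/n$.

**Assumption (A2).** We have $\lambda_j=\eta\nu_j$ with $\eta,\nu_1,\dots,\nu_p$ independent. For a constant $c_1$,
$$P(\nu_j>ut)\le \frac{c_1}{u}P(\nu_j>t)\quad\text{whenever } u\ge1,\ t>0,\ P(\nu_j>t)\le\tfrac12 .$$
The grid has at most $p$ points, and $P(\mathcal G\cap[\eta,2\eta]=\emptyset)\le1/n$.

**Remark 1.** The tail condition is invariant under rescaling of $\nu_j$. It holds if $\nu_j>0$ and $P(\nu_j>t)\sim ct^{-\alpha}$ with $\alpha\ge1$. This covers the horseshoe, for which $c_1=4/\pi$, and the Student $t$ and generalized double Pareto priors with tail index at least one. It also holds for Laplace and Gaussian priors. For a half-Cauchy $\eta$, a grid of $O(\log n)$ powers of two suffices.

**Theorem 1.** *Assume (A1) and (A2), and use Choice I. There is a constant $C$, depending only on $c_0$ and $c_1$, such that for every $X$,*
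$$E\mathcal L\le C(\log p)^2\{1+E\,d(\lambda^2)\}\le C(\log p)^2(1+\mathcal R).$$

The next theorem drops the tail condition, the independence of the scales, and knowledge of the prior.

**Theorem 2.** *Use Choice II. There is a constant $C$, depending only on $c_0$, such that for every $X$ and every $\Pi$ satisfying (A1),*
$$E\mathcal L\le\Psi\{1+E\,d(\lambda^2)\}\le\Psi(1+\mathcal R),\qquad \Psi=\exp\{C(\log p)^{2/3}(\log\log p)^{1/3}\}.$$

**Remark 2.** Theorem 2 allows $\Pi$ to be a point mass at any $\lambda\in[0,B]^p$. A single procedure thus competes with the optimal generalized ridge estimator for every $\lambda$. We always have $d(\lambda^2)\le\sum_j\min(1,\lambda_j^2)$, but the gap can be large. If the active columns span $r$ dimensions, then $d(\lambda^2)\le r$ however many of them there are.

**Remark 3.** Suppose $f\sim N(0,\sum_{l\le M}\theta_lK_l)$, with known kernel matrices $K_l$ and unknown $\theta_l\ge0$. Taking the eigenvectors of the $K_l$ as predictors gives model (1) with $p=nM$. Theorem 2 therefore also matches Gaussian process regression with the true hyperparameters, up to a factor $(nM)^{o(1)}$, provided $\theta_l\|K_l\|\le B^2$.

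### 3.2 The case with Gaussian predictors

Now let the rows of $X$ and a new point $x_{\rm new}$ be independent $N(0,\Sigma)$ vectors, independent of $(\lambda,\beta,\xi)$. The matrix $\Sigma$ is unknown, has positive diagonal, and may be singular. We keep $\sigma=1$ and report $\beta$ and $\hat\beta$ on the original scale of the predictors. The probability in (A1) now includes the randomness of $X$. The out-of-sample Bayes risk is
$$\mathcal R_{\rm new}=E\big[x_{\rm new}'\{E(\beta\mid X,y)-\beta\}\big]^2.$$

**Theorem 3.** *Assume the hypotheses of Theorem 1 or Theorem 2, and let $\Phi$ be the corresponding factor, $C(\log p)^2$ or $\Psi$. Put $\varepsilon_n^2=\Phi(\mathcal R_{\rm new}+1/n)$. For every $M\ge1$ with $M\varepsilon_n^2\le1/2$,*
$$P\{(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)>18M\varepsilon_n^2\}\le1/M+e^{-n/40}.$$

All proofs are in the Appendix.

## 4 Discussion of Results

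For $p$ polynomial in $n$, Theorem 2 rules out a polynomial gap between efficient prediction and the benchmark $1+\mathcal R$, for any design and any prior (1) satisfying (A1). For horseshoe-type priors, Theorem 1 does so whenever $\log p=n^{o(1)}$.

The averaging over $\beta$ matters. For adversarial coefficients, Foster et al. (2015) show, under a standard complexity assumption, that a $k$-sparse fit cannot be matched efficiently with $2^{\log^{1-\delta}p}k$ predictors for any fixed $\delta>0$. When $\delta<1/3$, that factor is larger than $\Psi$.

We do not know whether $\Psi$ can be reduced to a power of $\log p$, and Theorem 2 is uninformative once $\Psi\ge n$. The results concern linear regression with known noise variance. They approximate the risk of the posterior mean, not the posterior distribution itself. The constants were chosen for the proofs, and we report no numerical experiments.

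## 5 Appendix

The symbol $\lesssim$ hides constants depending only on $c_0$ and $c_1$. An event is *negligible* if its probability is $\lesssim1/n$. For a decomposition $f=X\alpha+e$, write
$$W(v)=\sum_j|\alpha_j|w_j(v),\qquad V_G=\operatorname{span}\{f,e,x_j:j\in G\}.$$

### 5.1 Some useful results

**Lemma 1.** *Fix $v$ and let $S=S(v)$. Put $\tilde v_j=v_j/\pi_j$ for $j\in S$, and $\tilde v_j=0$ otherwise. With probability at least $1-2p^{-4}$,*
$$|S|\lesssim\kappa\{1+d(v)\},\qquad C_{\tilde v}\succeq C_v/2,\qquad I-P_S\preceq2C_v^{-1}.$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If independent positive semidefinite $n\times n$ matrices have norm at most $1/\kappa$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $ne^{-\kappa/8}$.

The matrix $C_v^{-1/2}C_{\tilde v}C_v^{-1/2}$ has mean $I$. Its random summands have $0<\pi_j<1$ and norm at most $h_j/\pi_j=1/\kappa$. Its deterministic part can be split into pieces of norm at most $1/\kappa$. So the second claim fails with probability at most $np^{-5}\le p^{-4}$. The third claim follows from $I-P_S\preceq C_{\tilde v}^{-1}$.

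Finally, $E|S|\le\kappa d(v)$, and the scalar Chernoff bound gives $P(|S|>2E|S|+4\log p)\le p^{-4}$. ∎

**Lemma 2.** *Fix $f$ and $e$, let $g\sim N(0,I)$, and let $Q_G$ be the orthogonal projector onto $V_G$.*

*(a) With probability at least $1-p^{-4}$, $\|Q_Gg\|^2\le\kappa(|G|+2)$ for all $G$. This does not require normalized columns.*

*(b) On that event, for all $v$, all $G$ and all $u\in V_G$,*
$$\langle u,g\rangle_v^2\le\kappa\{d(v)+|G|+2\}\|u\|_v^2,\qquad g'(I-C_v^{-1})g\le\kappa\{d(v)+2\}.$$

*Proof.* We have $P(\chi^2_r>\kappa r)\le(\sqrt2\,p^{-10})^r$. Summing over the at most $p^s$ sets of each size $s$ gives (a).

For (b), let $Z=X\operatorname{diag}(v)^{1/2}$. Expansion in principal minors gives $\det C_v=\sum_T\det(Z_T'Z_T)$. Appending a column $u$ to $Z$ gives
$$(1+\|u\|_v^2)\det C_v=\det(C_v+uu')=\sum_T\det(Z_T'Z_T)\{1+\|(I-P_T)u\|^2\}.$$
Draw $T$ with probability proportional to $\det(Z_T'Z_T)$. The display shows that $E_T(I-P_T)=C_v^{-1}$. The columns in $T$ are linearly independent, so taking traces gives $E_T|T|=d(v)$.

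For $u\in V_G$ we have $(I-P_T)u\in V_{G\cup T}$. By Cauchy–Schwarz,
$$\langle u,g\rangle_v^2=\{E_T\,g'(I-P_T)u\}^2\le E_T\|Q_{G\cup T}g\|^2\cdot E_T\|(I-P_T)u\|^2 .$$
Together with (a), this gives the first bound. The second follows from $g'(I-C_v^{-1})g=E_T\|P_Tg\|^2$. ∎

**Lemma 3.** *Apply $N$ steps of forward screening to $z=f+\zeta$, and let $G$ be the selected set. If $\langle u,\zeta\rangle_v^2\le A\|u\|_v^2$ for all $u\in V_G$, then*
$$\|\hat z-f\|_v^2\le4\|e\|_v^2+6A+8W(v)^2/N.$$

*Proof.* Omit $v$ from the notation. We first repeat the argument of Barron et al. (2008). Let $r_i$ be the residual after $i$ steps, $\rho_i$ its largest marginal utility, and $\Delta_i=\|r_i\|^2-\|z-X\alpha\|^2$. Then
$$\|r_i\|^2=\langle r_i,z\rangle\le W\rho_i+\tfrac12\|r_i\|^2+\tfrac12\|z-X\alpha\|^2,$$
so $\Delta_i\le2W\rho_i$. Also $\Delta_{i+1}\le\Delta_i-\rho_i^2$. If $\Delta_N>0$, these give $\Delta_{i+1}^{-1}-\Delta_i^{-1}\ge1/(4W^2)$ for all $i<N$. Hence $\Delta_N\le4W^2/N$ in every case.

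Expanding the squares in $\Delta_N$,
$$\|\hat z-f\|^2\le\|e\|^2+2\langle\zeta,e\rangle+2\langle\zeta,\hat z-f\rangle+4W^2/N.$$
The two cross terms are at most $A+\|e\|^2$ and $2A+\frac12\|\hat z-f\|^2$, respectively. ∎

**Lemma 4.** *(a) A negligible event contributes $\lesssim\kappa$ to $E\mathcal L$.*

*(b) Let $(\beta,\alpha)$ be independent of $\xi$, and allow $\mathcal V$ to depend on $y$. Outside a negligible event, $\mathcal L\lesssim\kappa n$ and*
$$\mathcal L\lesssim\|e\|_v^2+\sqrt\kappa\,W(v)+\kappa^2\{1+d(v)\}\quad\text{for every }v\in\mathcal V. \tag{5}$$

*Proof.* Comparison with the basis candidate gives $\|y-\hat f\|^2+3\kappa|\hat T|\le\|\xi\|^2+3\kappa n$. Thus $\mathcal L\lesssim\|\xi\|^2+\kappa n$ always. Since $E(\|\xi\|^2-\kappa n)_+\le1$, part (a) follows.

For (b), assume the event of Lemma 2 for $\xi$, and that of Lemma 1 for each $v\in\mathcal V$. The latter applies conditionally on $\mathcal V$. For any $T$, put $D_T=\|f-P_Ty\|^2$. Then
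$$\big|\,\|y-P_Ty\|^2-\|\xi\|^2-D_T\big|=2|\xi'(f-P_Ty)|\le\tfrac12D_T+2\kappa(|T|+2).$$
So criterion (2), less $\|\xi\|^2$, lies between $\frac12D_T+\kappa|T|-4\kappa$ and $\frac32D_T+5\kappa|T|+4\kappa$. Moreover $D_T\le\|(I-P_T)f\|^2+\kappa(|T|+2)$. Hence every candidate $T$ satisfies
$$\mathcal L\lesssim\|(I-P_T)f\|^2+\kappa(1+|T|). \tag{6}$$
The basis candidate gives $\mathcal L\lesssim\kappa n$.

Now take $T=T(v,N)$, and let $\hat z$ be its forward screening fit. Since $P_T\hat z=\hat z$ and $T\supseteq S(v)$, Lemmas 1–3 give
$$\|(I-P_T)f\|^2\le2\|f-\hat z\|_v^2\lesssim\|e\|_v^2+\kappa\{d(v)+N\}+W(v)^2/N.$$
Also $|T|\lesssim N+\kappa\{1+d(v)\}$. If $W(v)\le\sqrt\kappa\,n$, choose $N\in\mathcal N$ within a factor of two of $\max\{1,W(v)/\sqrt\kappa\}$, and (6) yields (5). Otherwise (5) follows from $\mathcal L\lesssim\kappa n$. ∎

### 5.2 Proof of Theorem 1

By Lemma 4(a), we may condition on an $\eta$ for which some $\bar\eta\in\mathcal G$ lies in $[\eta,2\eta]$. Let $v$ be the corresponding vector in (3), and abbreviate $w_j(v)$ and $\mu_j(v)$ to $w_j$ and $\mu_j$. These do not depend on $\nu$, $\beta$ or $\xi$. Expectations below are conditional on $\eta$.

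*Bounding the effective dimension by the oracle risk.* Put $\omega_j=\min(\bar\lambda_j^2,w_j^{-2})$. The $\omega_j$ are independent, and $E\omega_j=\mu_j\le v_j$. Fix $j$ and let $u=C_v^{-1}x_j$, so that $u'x_j=u'C_vu=w_j^2$. Cauchy–Schwarz and independence give, respectively,
$$x_j'C_\omega^{-1}x_j\ge\frac{w_j^4}{u'C_\omega u},\qquad E(u'C_\omega u\mid\omega_j)\le u'C_vu+\omega_jw_j^4\le2w_j^2 .$$
By Jensen's inequality, $E(x_j'C_\omega^{-1}x_j\mid\omega_j)\ge w_j^2/2$. Multiply by $\omega_j$, take expectations, sum over $j$ and use (3):
$$E\,d(\omega)\ge\tfrac12\sum_j\mu_jw_j^2\ge d(v)/8 .$$
Since $\omega_j\le4\lambda_j^2$,
$$d(v)\le32\,E\,d(\lambda^2). \tag{7}$$

*Splitting the signal.* Let $\alpha_j=\beta_j1\{\bar\lambda_jw_j>1\}$ and $e=f-X\alpha$. Let $\mathcal A=\{\max_j\lambda_j\le B\}$, on which $\lambda_j\le\bar\lambda_j$ for all $j$. Given the scales, the $\beta_j$ are independent and centred. Therefore
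$$E(\|e\|_v^2\,1_{\mathcal A})\le\sum_jE\min(\bar\lambda_j^2w_j^2,1)=\sum_j\mu_jw_j^2\le d(v)/2 .$$

Next, put $b_j=P(\bar\lambda_jw_j>1)$. Then $b_j\le\mu_jw_j^2\le h_j(v)/2\le1/2$. If $Bw_j\le1$, then $\alpha_j=0$. Otherwise $b_j=P(\bar\eta\nu_jw_j>1)$, and (A2) gives $P(\bar\lambda_jw_j>u)\le c_1b_j/u$ for $u\ge1$. As $\bar\lambda_jw_j\le B$,
$$E(|\alpha_j|w_j1_{\mathcal A})\le b_j+\int_1^BP(\bar\lambda_jw_j>u)\,du\le(1+c_1\log B)b_j .$$
Summing gives $E\{W(v)1_{\mathcal A}\}\lesssim\kappa\,d(v)$.

Insert these bounds and (7) into (5), and average over $\eta$. The complement of $\mathcal A$ is negligible by (A1), so $E\mathcal L\lesssim\kappa^2\{1+E\,d(\lambda^2)\}$. Inequality (4) completes the proof. ∎

### 5.3 Proof of Theorem 2

By (A1) and Lemma 4(a), we may condition on $\lambda\in[0,B]^p$. Write
$$K=C_{\lambda^2},\qquad k=d(\lambda^2),\qquad s_j=w_j(\lambda^2).$$
Then $y\sim N(0,K)$. Since $K\preceq(pB)^2I$, we have $s_j\ge1/(pB)$.

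The central step shows that the learned metric shortens every predictor almost as much as the oracle metric does. If a blurred response is very informative about the coordinate of $y$ along $x_j$, then the utility of $j$ is hard to predict from earlier rounds, so $j$ is likely to be flagged. A predictor can be flagged only a few times before it is saturated.

**Lemma 5.** *Let $F=\lceil\log p/\log L\rceil$ and $H=1+a^F(2\sqrt\kappa+2)^R$. In each run of Choice II, for all $j$ and $1\le t\le R$,*
$$E\,w_{j,t}\le H\tau_ts_j .$$

*Proof.* Fix $j$. Put $b=x_j'K^{-1}y/s_j^2$ and $y_0=y-bx_j$. Then $b\sim N(0,s_j^{-2})$. It is uncorrelated with $y_0$, and hence independent of it.

Let $\mathcal F_t=\sigma(y_0,z_1,\dots,z_t)$. Both $C_t$ and $\hat f_{t-1}$ are functions of $z_1,\dots,z_{t-1}$. Given $b$ and $\mathcal F_{t-1}$, the law of $z_t$ is $N(y_0+bx_j,\tau_t^2C_t)$. By induction, $b$ given $\mathcal F_t$ is Gaussian with precision
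$$\Lambda_t=s_j^2+\sum_{i=1}^tw_{j,i}^2/\tau_i^2 .$$
Note that $\Lambda_t$ is $\mathcal F_{t-1}$-measurable. It also satisfies
$$\Lambda_t/\Lambda_{t-1}\le1+a^2. \tag{8}$$
For $t\ge2$, this follows from $w_{j,t}\le w_{j,t-1}$ and $\tau_t=\tau_{t-1}/a$. For $t=1$, it follows from $w_{j,1}\le1$ and $\tau_0\ge pB\ge1/s_j$.

Consider the standardized utility $\langle x_j,z_t-\hat f_{t-1}\rangle_t/(\tau_tw_{j,t})$. It is the sum of an $\mathcal F_{t-1}$-measurable term, the term $bw_{j,t}/\tau_t$, and an independent standard normal variable. Given $\mathcal F_{t-1}$, it is therefore Gaussian with variance
$$1+w_{j,t}^2/(\tau_t^2\Lambda_{t-1})=\Lambda_t/\Lambda_{t-1}.$$
Let $I_t$ indicate that $j$ is unsaturated in $v^{(t)}$. This indicator is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. Bounding the Gaussian density by its maximum gives, on $\{I_t=1\}$,
$$P(j\text{ is not flagged in round }t\mid\mathcal F_{t-1})\le2\sqrt\kappa\,(\Lambda_{t-1}/\Lambda_t)^{1/2}. \tag{9}$$

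Let $\phi_t$ count the flags of $j$ through round $t$. Put $M_0=s_j$ and $M_t=I_ta^{-\phi_t}\Lambda_t^{1/2}$. Use (9) for the unflagged outcome and (8) for the flagged outcome:
$$E(M_t\mid\mathcal F_{t-1})\le\Big(2\sqrt\kappa+\frac{\sqrt{1+a^2}}a\Big)M_{t-1}\le(2\sqrt\kappa+2)M_{t-1}.$$
Hence $EM_t\le s_j(2\sqrt\kappa+2)^R$.

If $I_t=1$, then $L^{\phi_{t-1}}/p<1$, so $\phi_t\le F$. In that case $w_{j,t}\le\tau_t\Lambda_t^{1/2}\le\tau_ta^FM_t$. If $I_t=0$, then $w_{j,t}\le1/(pB)\le\tau_ts_j$. Taking expectations proves the lemma. ∎

*Representing a dense signal by few predictors.* Apply Lemma 1 to $v=\lambda^2$, and fix one outcome $(J,\tilde v)$ for which its conclusions hold. Then
$$|J|\lesssim\kappa(1+k),\qquad \tilde C:=C_{\tilde v}\succeq K/2 .$$
For $j\in J$, we also have $\tilde v_js_j^2=\max\{h_j(\lambda^2),1/\kappa\}\le1$. Define
$$\alpha_j=\tilde v_jx_j'\tilde C^{-1}f,\qquad e=\tilde C^{-1}f .$$
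Then $f=X\alpha+e$, and $\alpha$ is supported on $J$. The covariance of $f$ is $K-I\preceq2\tilde C$, so
$$E\alpha_j^2\le2\tilde v_jh_j(\tilde v)\le2/s_j^2,\qquad E\|e\|^2\le Ef'\tilde C^{-1}f\le2\operatorname{tr}\{K^{-1}(K-I)\}=2k .$$

A nonzero centred Gaussian vector $Z$ satisfies $E\exp\{\|Z\|^2/(4E\|Z\|^2)\}\le\sqrt2$, by diagonalization and convexity. Thus $P(\|Z\|^2>\kappa E\|Z\|^2)\le\sqrt2\,p^{-10}$. Apply this to $f$, to $e$ and to each $\alpha_j$. Outside a negligible event,
$$\|f\|^2\le\kappa\tau_0^2,\qquad\|e\|^2\le2\kappa k,\qquad W(v)\le\sqrt{2\kappa}\sum_{j\in J}\frac{w_j(v)}{s_j}\ \text{ for all }v. \tag{10}$$

Discarding further negligible events, we assume the event of Lemma 2 for $\xi$. We also assume that, in every round of every run,
$$|g_t'C_t^{-1/2}x_j|\le\sqrt\kappa\,w_{j,t},\qquad (g_t'C_t^{-1/2}u)^2\le\kappa(|G|+2)\|u\|_t^2 \tag{11}$$
for all $j$, all $G$ and all $u\in V_G$. This is justified because $g_t$ is independent of $(C_t,f,e)$. The first bound is a Gaussian tail bound. The second is Lemma 2(a), applied after multiplying all vectors by $C_t^{-1/2}$.

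*Bounding the total budget.* Call the run with parameter $N$ *good* if
$$N\ge k\qquad\text{and}\qquad\sum_{j\in J}w_{j,t}/s_j\le\tau_tN\quad(1\le t\le R).$$
Consider a good run. Let $m_t=\sum_jq_j$ at the start of round $t$, and put $m_0=1$. Then $m_1=1$, the sequence is nondecreasing, and $d(v^{(t)})\le m_t$.

Apply Lemma 3 with $\zeta=\xi+\tau_tC_t^{1/2}g_t$. By Lemma 2(b) and (11), we may take $A\lesssim\kappa(m_t+\tau_t^2N)$. By (10), $W(v^{(t)})^2/N\le2\kappa\tau_t^2N$ and $\|e\|_t^2\le2\kappa N$. Hence
$$\|f-\hat f_t\|_t^2\lesssim\kappa(m_t+\tau_t^2N). \tag{12}$$
By (10), this also holds for $t=0$ with the Euclidean norm.

Put $r=y-\hat f_{t-1}$. If $j$ is flagged in round $t$, then (11) gives $|\langle x_j,r\rangle_t|\ge\sqrt\kappa\,\tau_tw_{j,t}$. Flagged predictors in $D$ have total budget at most $m_t/(LR)$. The other flagged predictors have $q_j<2v_j^{(t)}w_{j,t}^2$, so their total budget is at most
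$$\frac2{\kappa\tau_t^2}\sum_jv_j^{(t)}\langle x_j,r\rangle_t^2=\frac2{\kappa\tau_t^2}\,r'(C_t^{-1}-C_t^{-2})r .$$
The positive semidefinite matrix $C_t^{-1}-C_t^{-2}$ is dominated both by $C_t^{-1}$ and by $I-C_t^{-1}$. Writing $r=(f-\hat f_{t-1})+\xi$, we obtain
$$r'(C_t^{-1}-C_t^{-2})r\le2\|f-\hat f_{t-1}\|_{t-1}^2+2\xi'(I-C_t^{-1})\xi\lesssim\kappa(m_t+\tau_{t-1}^2N),$$
by (12) and Lemma 2(b).

Each flagged budget is multiplied by $L$, and $\tau_t^2\ge LR$. So for an absolute constant $c$,
$$m_{t+1}\le(1+c/R)\,m_t+cLa^2N .$$
It follows that $d(v^{(R)})\le m_R\lesssim RLa^2N$. We also have $W(v^{(R)})\le(2\kappa LR)^{1/2}N$. By (5), any good run therefore gives
$$\mathcal L\lesssim\kappa^2RLa^2N. \tag{13}$$

*Taking expectations.* By Lemma 5 and Markov's inequality, run $N$ fails to be good with probability at most $(k+R|J|H)/N$. Let $N_*$ be the smallest good $N$, or $2\max\mathcal N$ if there is none. Bound (13) holds with $N=N_*$ in both cases, since $\mathcal L\lesssim\kappa n$. As $N_*=1+\sum_{N\in\mathcal N,\,N<N_*}N$,
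$$EN_*\le1+\sum_{N\in\mathcal N}N\,P(\text{run }N\text{ is not good})\lesssim\kappa^2RH(1+k).$$
With Lemma 4(a), this gives
$$E\mathcal L\lesssim\kappa^4R^2La^2H\,(1+k).$$
Each of $\log L$, $F\log a$ and $R\log\kappa$ is $O\{\ell^{2/3}(\log\ell)^{1/3}\}$. The factor multiplying $1+k$ is therefore at most $\Psi$ for a suitable $C$. Average over $\lambda$ and apply (4). ∎

### 5.4 Proof of Theorem 3

Give the Bayes predictor both $\lambda$ and the response at $x_{\rm new}$. This can only lower its risk. By exchangeability of the $n+1$ rows, the resulting risk is $E\,d_{n+1}/(n+1)$, where $d_m$ is the oracle effective dimension for $m$ rows.

On the original scale, $d_m$ is the sum of $\theta/(1+\theta)$ over the eigenvalues $\theta$ of $\operatorname{diag}(\lambda)X'X\operatorname{diag}(\lambda)$. It cannot decrease when a row is added. Thus $E\,d_n\le(n+1)\mathcal R_{\rm new}$.

The proofs of Theorems 1 and 2 apply conditionally on $X$, and use (A1) only to discard a negligible event. Hence $E\mathcal L\le\Phi(1+E\,d_n)\le2n\varepsilon_n^2$. With probability at least $1-1/M$,
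$$\|X(\hat\beta-\beta)\|^2\le2Mn\varepsilon_n^2,\qquad|\hat T|\le s:=\lfloor n/\kappa\rfloor .$$

Condition on $\beta$. For $|T|=s$, let $U_T$ be the span of $\beta$ and the coordinate vectors indexed by $T$. The space $\Sigma^{1/2}U_T$ has dimension $r\le s+1\le n/9$. An $n\times r$ standard Gaussian matrix has smallest singular value below $\sqrt n-\sqrt r-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

Take $u=\sqrt n/3$ and sum over the at most $p^s\le e^{n/40}$ sets $T$. With probability at least $1-e^{-n/40}$,
$$b'\Sigma b\le9\|Xb\|^2/n\quad\text{for all such }T\text{ and all }b\in U_T .$$
Applying this to $b=\hat\beta-\beta$ proves the theorem. ∎
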